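\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}

\title{On the speed of convergence of location models to the fractional Brownian experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary}\\
The geometric fractional Brownian motion on $[0,1]$ with Hurst index $H$ is the likelihood process of a Gaussian experiment. It arises as a limit of location models for $n$ i.i.d.\ real observations. We ask how fast the convergence in Le Cam's distance can be when the noise density is chosen freely but does not depend on $n$. For all $0<H<1$ and all densities with a finite logarithmic moment, the distance cannot tend to zero faster than $(n\log n)^{-H}$. We construct a smooth density in this class with distance $n^{-H+o(1)}$. The best exponent in the class is therefore the Hurst index. For $1/2<H<1$ the classical cusp density of Prakasa Rao has the exact exponent $\min\{(2H-1)/(4H),(1-H)/H\}\le 1/5$, and no density of bounded variation has an exponent above $2-1/H<H$.

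\medskip
\noindent{\small AMS subject classification: Primary: 62B15; Secondary: 60G22, 91B24\\
Key words and phrases: statistical experiment, likelihood process, fractional Brownian motion, Le Cam distance, cusp, entropy}

\section{Introduction}

We study the fractional price model in Section 4 of Janssen and Tietje (2013). Let $B_H$ be a standard fractional Brownian motion under $Q_0$, with $0<H<1$. The price process
\begin{equation}\label{limit}
X_t=\frac{dQ_t}{dQ_0}=\exp\Big(B_H(t)-\frac12t^{2H}\Big),\qquad t\in[0,1],
\end{equation}
defines a Gaussian experiment $E_H=(Q_t)_{t\in[0,1]}$ in which time is the parameter. For a density $f$ on $\mathbb R$ and scales $\delta_n>0$, let $E_n$ be the experiment of observing
\[
Y_i=\delta_nt+\varepsilon_i,\qquad 1\le i\le n,\quad t\in[0,1],
\]
where the $\varepsilon_i$ are i.i.d.\ with density $f$. The corresponding price process is the likelihood process under $t=0$,
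\[
X_{n,t}=\prod_{i=1}^n\frac{f(\varepsilon_i-\delta_nt)}{f(\varepsilon_i)} .
\]
Janssen and Tietje regard these processes as financial models with limit \eqref{limit}. They rely on a theorem of Prakasa Rao (1968), which gives convergence for $1/2<H<1$ and
\begin{equation}\label{cusp}
f(x)=f(0)\exp(-|x|^{H-1/2}),\qquad \delta_n=\mathrm{const}\cdot n^{-1/(2H)}.
\end{equation}
(Their text has the exponent $2H$ in the density and a different scale. That density has finite Fisher information, so we read their example as \eqref{cusp}.)

How good is this approximation, and how far can another noise density improve it? Write $\Delta_n=\Delta(E_n,E_H)$ for Le Cam's distance. Our main result concerns densities with
\begin{equation}\label{moment}
\int\log(1+|x|)f(x)\,dx<\infty .
\end{equation}
No regularity is assumed. For every $0<H<1$ we prove:
\begin{itemize}
\item If \eqref{moment} holds and $\Delta_n\to0$, then $\Delta_n\ge c\,(n\log n)^{-H}$ for all large $n$ (Theorem \ref{lower}).
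\item There is a smooth density with \eqref{moment} for which $\Delta_n=n^{-H+o(1)}$ (Theorem \ref{upper}).
\end{itemize}
For $H>1/2$ the second rate is faster than $n^{-1/2}$. In contrast, the exponent of the cusp model \eqref{cusp} never exceeds $1/5$. Section \ref{seccusp} determines that exponent, and shows for $H>1/2$ that densities of bounded variation cannot be optimal.

Earlier work on $E_H$ deals with weak convergence and with estimators, see Ibragimov and Has'minskii (1981), Chapter VI, Pflug (1982), the appendix of Janssen and Mason (1990), and the survey of Dachian et al.\ (2018). Weak limits of translation invariant experiments are studied by Janssen (1986). Bounds for Le Cam's distance are known in other settings, for instance for Weibull type location models (Janssen and Reiss, 1988) and for density estimation (Ray and Schmidt-Hieber, 2018). We know of no earlier rate for the limit $E_H$. The closest relative of our lower bound is the fact that a fractional Brownian path coded with $r$ bits has an error of order $r^{-H}$, see Luschgy and Pag\`es (2002) and Dereich and Scheutzow (2006). That fact does not apply directly, because Le Cam's distance is not defined through a coupling of paths. We use Neyman Pearson tests to bridge the gap.

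Throughout, $c$ and $C$ are positive constants which do not depend on $n$. The proofs of the two upper bounds are given in the appendix.

\section{Option payoffs, tests and Le Cam's distance}

Let $E=(P_t)_{t\in[0,1]}$ be a dominated experiment on a Polish space. The distance $\Delta=\Delta(E,E_H)$ is the infimum of all $\eta$ for which there are Markov kernels $K,K'$ with
\[
\sup_t\|KP_t-Q_t\|\le\eta,\qquad \sup_t\|K'Q_t-P_t\|\le\eta .
\]
Here $\|P-Q\|=\sup_A|P(A)-Q(A)|$, see Le Cam and Yang (2000).

Fix two parameters $s,t$, and let $L$ be the density of the absolutely continuous part of $P_t$ with respect to $P_s$. By the Neyman Pearson lemma,
\[
\beta(k):=E_{P_s}\min(L,k)=\min_{0\le\Phi\le1}\{kE_{P_s}\Phi+1-E_{P_t}\Phi\},\qquad k>0 .
\]
The number $k-\beta(k)$ is the expected payoff of a put on $L$, so this is an instance of the link between options and tests used by Janssen and Tietje. Let $\beta_H$ be the same function for $E_H$. Kernels carry tests from one experiment to the other, and hence
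\begin{equation}\label{put}
|\beta(k)-\beta_H(k)|\le(1+k)\Delta .
\end{equation}

\begin{lemma}
Let $s=0$ and $0<\alpha,\theta<1$. Then, uniformly in $t\in[0,1]$,
\[
\big|E_{P_0}L^\alpha-\exp(-\alpha(1-\alpha)t^{2H}/2)\big|\le C_\theta\,\Delta^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $R\ge1$. The function $\beta(k)$ increases, $\beta(k)/k$ decreases, and both are at most $1$. Since $X_t$ is lognormal, $1-\beta_H(R)$ and $1-R\beta_H(1/R)$ are at most $C_\theta R^{-1/\theta}$. Use \eqref{put} on $[1/R,R]$ and monotonicity outside. This gives
\[
|\beta(k)-\beta_H(k)|\le C_\theta(R\Delta+R^{-1/\theta})\min(1,k)\qquad\text{for all }k>0 .
\]
Now use $x^\alpha=\alpha(1-\alpha)\int_0^\infty\min(x,k)k^{\alpha-2}dk$ and take $R=\Delta^{-\theta}$.
\end{proof}

For a location model put $\psi_\alpha(s)=1-\int f(x)^{1-\alpha}f(x-s)^\alpha dx$ and $\psi=\psi_{1/2}$. Then $EX_{n,t}^\alpha=(1-\psi_\alpha(\delta_nt))^n$. Along any sequence of $n$ with $\Delta_n\to0$ we obtain, uniformly in $t\in[0,1]$,
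\begin{equation}\label{hell}
n\psi_\alpha(\delta_nt)=\tfrac12\alpha(1-\alpha)t^{2H}+O(\Delta_n^{1-\theta}+n^{-1}).
\end{equation}

For upper bounds we couple likelihood processes, following Le Cam and Nussbaum (1996). For continuous processes $\Lambda,\Lambda'$ let
\[
d(\Lambda,\Lambda')=\inf\ \sup_{t\in[0,1]}E\min(1,|\Lambda_t-\Lambda'_t|),
\]
where the infimum runs over all couplings. Log-likelihoods may take the value $-\infty$. By gluing couplings, $d$ satisfies the triangle inequality. It is bounded by the variation distance of the laws. It does not increase when an independent process is added to both arguments.

\begin{lemma}\label{couple}
If $f$ is continuous and $0<\theta<1$, then $\Delta_n\le C_\theta\, d(\log X_n,\log X)^{1-\theta}$.
\end{lemma}

\begin{proof}
Extend a coupling of the processes to a coupling of the observations, and let $K,K'$ be the two conditional distributions. Write $P_t$ for the laws in $E_n$. For every event $A$ we have $KP_t(A)\ge E(X_{n,t}\ind_A)$ and $Q_t(A)=E(X_t\ind_A)$. Thus $\|KP_t-Q_t\|\le E(X_t-X_{n,t})^+$. The same argument applies to $\|K'Q_t-P_t\|$. Finally,
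\[
(X_t-X_{n,t})^+\le X_t\min(1,|\log X_{n,t}-\log X_t|).
\]
All moments of $X_t$ are bounded in $t$, so H\"older's inequality gives the claim.
\end{proof}

\section{A lower bound by entropy}

Let $\Ent$ denote Shannon entropy. The idea is that an experiment close to $E_H$ must nearly determine the directions of many successive price moves.

\begin{proposition}\label{entropy}
There are $\eta,c>0$, depending only on $H$, with the following property. If $E$ has a countable sample space, $r\in\mathbb N$ and $\Delta(E,E_H)<\eta r^{-H}$, then $\Ent(P_0)\ge cr$.
\end{proposition}

\begin{proof}
Put $\sigma=r^{-H}$ and $t_j=j/r$. Let $\eta\le1/16$, and choose kernels $K,K'$ with errors at most $\eta\sigma$. Write $p_j$ for the counting density of $P_{t_j}$. Consider the Neyman Pearson tests
\[
\Phi_j=\ind\{p_j>p_{j-1}\},\qquad \Phi_j'=\ind\{X_{t_j}>X_{t_{j-1}}\},\qquad 1\le j\le r .
\]
Given the observation $\omega$ of $E$, let $\chi_j(\omega)$ be the probability that $\Phi'_j$, applied to the output of $K$, differs from $\Phi_j(\omega)$. We show that $E_{P_0}\chi_j$ is small.

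Apply \eqref{put} to the pair $t_{j-1},t_j$, so that $L=p_j/p_{j-1}$. The test $\int\Phi_j'\,dK(\omega,\cdot)$ has error sum at most $\beta_H(1)+2\eta\sigma\le\beta(1)+4\eta\sigma$. Its excess over the optimal error sum $\beta(1)$ equals $\sum_\omega|p_j-p_{j-1}|\chi_j$. Hence
\begin{equation}\label{excess}
E_{P_{t_{j-1}}}\big(|L-1|\chi_j\big)\le4\eta\sigma .
\end{equation}
Let $u=\sqrt\eta\,\sigma$. The butterfly payoff $(2u-|L-1|)^+$ has expectation $2\beta(1)-\beta(1-2u)-\beta(1+2u)$. By \eqref{put} this is within $8\eta\sigma$ of its value in $E_H$. There the log-likelihood ratio is $N(-\sigma^2/2,\sigma^2)$, so that value is at most $Cu^2/\sigma$. It follows that
\[
P_{t_{j-1}}(|L-1|\le u)\le Cu/\sigma+8\eta\sigma/u\le C\sqrt\eta .
\]
Together with \eqref{excess} we get $E_{P_{t_{j-1}}}\chi_j\le C\sqrt\eta$. By the Cauchy Schwarz inequality, every test $\chi$ in $E_H$ satisfies $E_{Q_0}\chi\le(e\,E_{Q_t}\chi)^{1/2}$. Carrying $\chi_j$ to $E_H$ by $K'$, we conclude that $E_{P_0}\chi_j\le C\eta^{1/4}$.

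Now draw $\omega$ from $P_0$ and apply $K$. Change the output on an event of probability at most $\eta$ so that its law is exactly $Q_0$. Then $P(\Phi_j\ne\Phi_j')\le C\eta^{1/4}$ for all $j$, and
\begin{equation}\label{fano}
\Ent(\Phi'_1,\dots,\Phi'_r)\le\Ent(P_0)+\sum_{j=1}^r\Ent(\ind\{\Phi_j\ne\Phi'_j\}).
\end{equation}

It remains to bound the left side from below. The test $\Phi_j'$ indicates that $Z_j=(B_H(t_j)-B_H(t_{j-1}))/\sigma$ exceeds the number $(t_j^{2H}-t_{j-1}^{2H})/(2\sigma)\in[0,1]$. Given $Z_1,\dots,Z_{j-1}$, the variable $Z_j$ is normal. Its conditional variance is at least a constant depending only on $H$, by the moving average representation of Mandelbrot and Van Ness (1968). Its conditional mean lies in $[-2,2]$ with probability at least $3/4$. Therefore $\Ent(\Phi_j'\mid Z_1,\dots,Z_{j-1})\ge2c$ for some $c=c(H)>0$. By the chain rule the left side of \eqref{fano} is at least $2cr$. For small $\eta$ the sum on the right is at most $cr$.
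\end{proof}

Convergence to $E_H$ forces enough regularity of $f$ to round the observations.

\begin{lemma}\label{scale}
If $\Delta_n\to0$, then $\delta_n=n^{-1/(2H)+o(1)}$, and $\psi(s)\le|s|^H$ for all small $|s|$.
\end{lemma}

\begin{proof}
By \eqref{hell}, $n\psi(\delta_nt)\to t^{2H}/8$ uniformly in $t$. Let $n'\in\{2n,2n+1\}$. Since $n'\psi(\delta_n)\to1/4>1/8$, we have $\delta_{n'}<\delta_n$ for large $n$. Then $n\psi(\delta_{n'})\to1/16$ shows that $(\delta_{n'}/\delta_n)^{2H}\to1/2$. Iteration along the binary digits of $n$ gives the first claim. For small $s>0$ take $n=\lceil s^{-H}\rceil$. Then $s\le\delta_n$, so $\psi(s)\le1/n\le s^H$. The function $\psi$ is even.
\end{proof}

\begin{theorem}\label{lower}
Let $0<H<1$, let $f$ satisfy \eqref{moment}, and let $\delta_n$ be any scales with $\Delta_n\to0$. Then there is $c>0$ such that
\[
\Delta_n\ge c\,(n\log n)^{-H}\qquad\text{for all large }n .
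\]
\end{theorem}

\begin{proof}
Put $h=n^{-5/H}$. Let $g$ be a translate of $f$, and let $\bar g$ be its average over the cells $I$ of the grid $h\mathbb Z$. By Jensen's inequality and Lemma \ref{scale},
\[
1-\int\sqrt{g\bar g}\le\frac1{2h}\sum_I\iint_{I\times I}\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2dx\,dy
\le\frac1h\int_{-h}^h\psi(s)\,ds\le2n^{-5}.
\]
So the $n$-fold products of $g$ and $\bar g$ are within $2n^{-2}$ in variation. The products of the densities $\bar g$ form an experiment equivalent to the observation of $(\lfloor Y_i/h\rfloor)_{i\le n}$. This countable experiment is therefore within $\Delta_n+2n^{-2}$ of $E_H$.

An integer valued variable $Z$ has $\Ent(Z)\le C+2E\log(1+|Z|)$, by comparison with weights proportional to $(1+|z|)^{-2}$. By \eqref{moment}, the rounded sample has entropy at most $Cn\log n$ under $t=0$. Apply Proposition \ref{entropy} with $r=\lceil C'n\log n\rceil$ and $C'$ large. It gives $\Delta_n+2n^{-2}\ge\eta r^{-H}$.
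\end{proof}

\section{Cusps and densities of bounded variation}\label{seccusp}

In this section $1/2<H<1$. Put $\kappa=H-1/2$ and $g_s(x)=|x|^\kappa-|x-s|^\kappa$. Note that $\int g_s^2=s^{2H}\int g_1^2$ for $s>0$.

\begin{theorem}\label{thmcusp}
Let $f$ be the cusp density in \eqref{cusp}, and let
\[
\gamma=\min\Big\{\frac{2H-1}{4H},\frac{1-H}H\Big\}.
\]
(a) For every choice of scales, $\Delta_n\ge n^{-\gamma-o(1)}$.\\
(b) For the scales given by $nf(0)\int g_{\delta_n}^2=1$, we have $\Delta_n=n^{-\gamma+o(1)}$.
\end{theorem}

The largest value of $\gamma$ is $1/5$, attained at $H=5/6$. Part (b) is proved in the appendix.

\begin{proof}[Proof of (a)]
By the mean value theorem, $\psi(s)=\frac18f(0)\int g_s^2e^{-\tau}dx$, where $\tau=\tau(x,s)$ lies between $|x|^\kappa$ and $|x-s|^\kappa$. Thus $\psi(s)=As^{2H}-R(s)$ with $A>0$ and
\[
R(s)=\frac{f(0)}8\int g_s^2(1-e^{-\tau})\,dx\asymp s^2\int_s^1x^{3\kappa-2}dx,\qquad 0<s\le\frac12 .
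\]
Indeed, the range $|x|\le2s$ contributes $O(s^{1+3\kappa})$. Elsewhere the integrand has the exact order $s^2|x|^{2\kappa-2}\min(1,|x|^\kappa)$. Since $\min(2,1+3\kappa)>2H$, we have $R(s)=o(s^{2H})$. For the same reason we can fix $t_0\in(0,1)$ with $t_0^{-2H}R(t_0s)\le R(s)/2$ for all $s\le1/2$.

Suppose that $\Delta_n\le n^{-\gamma'}$ along a subsequence, for some $\gamma'>\gamma$. For small $\theta$ the error in \eqref{hell} is then $o(n^{-\gamma})$. The function $\psi$ is bounded away from zero outside each neighbourhood of $0$. Hence $\delta_n\to0$ and $\delta_n\asymp n^{-1/(2H)}$. We arrive at the contradiction
\[
o(n^{-\gamma})=n\big(t_0^{-2H}\psi(t_0\delta_n)-\psi(\delta_n)\big)\ge\frac n2R(\delta_n)\ge cn(\delta_n^{1+3\kappa}+\delta_n^2)\ge cn^{-\gamma}.\qedhere
\]
\end{proof}

The next bound covers all bounded unimodal densities. Its exponent is smaller than $H$, since $2-1/H=H-(1-H)^2/H$.

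\begin{proposition}\label{bv}
If $f$ has bounded variation and $\Delta_n\to0$, then $\Delta_n\ge n^{-(2-1/H)-o(1)}$.
\end{proposition}

\begin{proof}
Put $u=f^{1/4}$ and $v=f(\cdot-\delta_n)^{1/4}$. Expanding the fourth power and using \eqref{hell}, in which the main terms cancel, we get
\[
n\int(u-v)^4=n\,(4\psi_{1/4}-6\psi_{1/2}+4\psi_{3/4})(\delta_n)=O(\Delta_n^{1-\theta}+n^{-1}).
\]
Moreover $n\int(u^2-v^2)^2\to1/4$, and bounded variation gives $\int|u^4-v^4|\le C\delta_n$. Pointwise we have $(u^2-v^2)^2\le C|u^4-v^4|^{2/3}|u-v|^{4/3}$. H\"older's inequality and Lemma \ref{scale} now yield
\[
\Delta_n^{1-\theta}+n^{-1}\ge c\,(n\delta_n)^{-2}=n^{-(2-1/H)+o(1)} .
\]
Here $2-1/H<1$, and $\theta>0$ is arbitrary.
\end{proof}

\section{A noise density with exponent $H$}

We return to the full range $0<H<1$. Identify $\mathbb C$ with $\mathbb R^2$, with real inner product $\langle\cdot,\cdot\rangle$. Let $\mu(d\xi)=c_H\xi^{-1-2H}d\xi$ be the spectral measure of $B_H$ on $(0,\infty)$, normalized by $\int|e^{-i\xi s}-1|^2\mu(d\xi)=|s|^{2H}$.

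Each observation will carry a few noisy measurements of sine waves with random frequencies. Sampling frequencies is a familiar way to approximate a Gaussian process, see for instance Rahimi and Recht (2007). To obtain a location family on the line, we store the measurements in the leading digits of the noise variable. For $\xi\ge1$ put
\[
\nu(d\xi)=\frac{d\xi}{\xi(1+\log\xi)^4},\qquad a(\xi)^2=\frac{d\mu}{d\nu}(\xi)=c_H\xi^{-2H}(1+\log\xi)^4 .
\]
The measure $\nu$ is finite, $a$ is bounded and Lipschitz, and $\xi a(\xi)$ is increasing. For $2^{l-1}\le\xi<2^l$ let $h=h(\xi)=2^{-l^2}$ and $\hat\xi=h\lfloor\xi/h\rfloor$.

\begin{example}\label{ex}
Fix a width $w>0$ and generate a variable $\varepsilon$ as follows.
\begin{enumerate}
\item[(i)] Draw $x$ from the density $f_0$ proportional to $\exp(-1/(1-x^2/w^2))$ on $(-w,w)$.
\item[(ii)] Independently draw a Poisson process of frequencies $\xi$ with intensity $\nu$. Attach to them independent standard normal vectors $\zeta\in\mathbb R^2$.
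\item[(iii)] For each frequency record $\hat\xi$ and the square of the grid $h(\xi)\mathbb Z^2$ which contains $z=(a(\hat\xi)+\zeta)e^{i\hat\xi x}$. Let $\omega$ be the finite list of these records, in random order.
\item[(iv)] Write each record in a prefix code with $O(l^2+\log(2+|z|))$ bits. Join the code words, put a $1$ in front, and call the resulting integer $\iota(\omega)$. Set $\varepsilon=x+(2w+1)\iota(\omega)$.
\end{enumerate}
Since $\int l^2d\nu<\infty$, condition \eqref{moment} holds. Let $p_x(\omega)$ be the probability of $\omega$ given $x$. The density of $\varepsilon$ is
\begin{equation}\label{density}
f\big(x+(2w+1)\iota(\omega)\big)=f_0(x)\,p_x(\omega),\qquad|x|<w,
\end{equation}
and it vanishes elsewhere. It is infinitely differentiable.
\end{example}

The intervals in \eqref{density} are separated by gaps of length at least $1$. Hence for $|s|\le1$,
\begin{equation}\label{loglik}
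\log\frac{f(\varepsilon-s)}{f(\varepsilon)}=\log\frac{f_0(x-s)}{f_0(x)}+\sum_\xi\lambda_\xi(s),\qquad
\lambda_\xi(s)=\log\frac{N(m(s),I)(D)}{N(m(0),I)(D)} ,
\end{equation}
where $D$ is the recorded square and $m(s)=a(\hat\xi)e^{i\hat\xi(x-s)}$. With the planar normal density $\varphi$ we have
\[
N(m,I)(D)=\varphi(z-m)\int_{D-z}e^{\langle u,m\rangle}e^{-\langle u,z\rangle-|u|^2/2}du .
\]
Here $|u|\le\sqrt2h$. The derivatives in $m$ of the logarithm of this integral are cumulants of $u$, so they are $O(h)$. Consequently
\begin{equation}\label{round}
\lambda_\xi(s)=\big\langle e^{-i\hat\xi s}-1,\ a(\hat\xi)\zeta+a(\hat\xi)^2\big\rangle+\rho(s),
\end{equation}
where $\rho(0)=0$ and $|\rho^{(j)}|\le Ch\xi^j$ for $1\le j\le4$.

The frequencies below $1$ are missing from the construction, and rounding loses information. We choose $w$ so that $f_0$ makes up for both. The score $\lambda'_\xi(0)$ is the conditional expectation of $a(\hat\xi)\hat\xi\langle-i,\zeta\rangle$ given $x$, $\xi$ and $D$. With \eqref{round} this shows that
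\[
\epsilon_w(\xi):=a(\xi)^2\xi^2-E(\lambda_\xi'(0)^2\mid\xi)\quad\text{satisfies}\quad0\le\epsilon_w(\xi)\le Ch\xi^2 ,
\]
uniformly in $w$. As $f_0$ depends continuously on $w$ in $L_1$, the integral $\int\epsilon_w\,d\nu$ is a bounded, non-negative and continuous function of $w$. The Fisher information of $f_0$ is $J(f_0)=c/w^2$. By the intermediate value theorem there is a $w$ with
\begin{equation}\label{calib}
J(f_0)=\int_0^1\xi^2d\mu+\int_1^\infty\epsilon_w\,d\nu .
\end{equation}

\begin{theorem}\label{upper}
Let $0<H<1$, and let $f$ be the density of Example \ref{ex} with $w$ as in \eqref{calib}. For $\delta_n=n^{-1/(2H)}$ we have
\[
\Delta_n=n^{-H+o(1)} .
\]
\end{theorem}

The proof can be found in the appendix.

\begin{remark}
(a) The exponent arises as follows. After rescaling, the $j$-th frequency band of fixed width carries variance of order $j^{-1-2H}$, and the sample contains about $n/j$ frequencies from it. The covariance of the band fluctuates by a relative amount $(j/n)^{1/2}$. This fluctuation is centered, and it changes the law only by its square $j/n$. The total squared error is thus about $\sum_jj^{-1-2H}\min(1,j/n)^2\asymp n^{-2H}$.

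(b) By Proposition \ref{bv}, for $H>1/2$ every density with exponent $H$ must have infinite variation. We do not know whether such a density can have light tails, or whether Proposition \ref{bv} is sharp. Theorem \ref{lower} makes no claim for densities which violate \eqref{moment}.
\end{remark}

\appendix
\section{Appendix}

We need two lemmas on Gaussian measures. For matrices, $\|\cdot\|$ is the Hilbert Schmidt norm. Let $S$ be symmetric with $\|S\|<1$, and let $L_{m,S}=dN(m,I+S)/dN(0,I)$. A Gaussian integration gives
\begin{equation}\label{chi}
\int L_{m,S}^2\,dN(0,I)=\det(I-S^2)^{-1/2}\exp\big(m^\top(I-S)^{-1}m\big).
\end{equation}

\begin{lemma}\label{mix}
Let $(m,S)$ be random with mean zero, and let $U\in\mathbb R^q$ have conditional law $N(m,I+S)$. Let $\eta\le1/2$ and $F=\{|m|+\|S\|>\eta\}$. Then $U$ can be coupled with a standard normal vector $V$ such that
\[
E|U-V|^2\le C\eta^4+C\,E\big((q+|m|^2+\|S\|^2)\ind_F\big),
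\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $T(v)=m^\top v+\frac12(v^\top Sv-\operatorname{tr}S)$ and $\tau=|m|^2+\frac12\|S\|^2$. Integrate with respect to $N(0,I)$. Off $F$ we have
\[
\int T^2=\tau,\qquad\int L_{m,S}T=\tau+\tfrac12m^\top Sm,\qquad\int L_{m,S}^2=1+\tau+m^\top Sm+O(\eta^4),
\]
the last by \eqref{chi}. Hence $\int(L_{m,S}-1-T)^2=O(\eta^4)$.

Replace $(m,S)$ by zero on $F$. The resulting change of $U$ in mean square is bounded by the second term of the assertion. So is $\int(ET)^2$, because $T$ is linear in $(m,S)$ and the original pair is centered. Thus the mixture density $\bar L=EL_{m,S}$ has $\int(\bar L-1)^2$ bounded as asserted. The inequality of Talagrand (1996) provides a coupling with $E|U-V|^2\le2\int\bar L\log\bar L$, and this is at most $2\int(\bar L-1)^2$.
\end{proof}

Let $W$ be a planar white noise with control measure $\mu$. For $b>0$ put
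\[
G(t)=\int_b^\infty\langle e^{-iut}-1,W(du)\rangle,\qquad t\in[0,1].
\]
Let $\|\cdot\|_*$ be the norm of its Cameron Martin space. Part (b) of the next lemma is Lindeberg's replacement argument, with $G$ as the smoothing term.

\begin{lemma}\label{lind}
(a) There is $b\in(0,1]$ such that $\|y\|_*\le C\|y\|_{C^2}$ for all $y\in C^2[0,1]$ with $y(0)=0$.\\
(b) Let $(A,B)$ be a random pair of Cameron Martin elements with $EB=0$ and with the same law as $(-A,B)$. Let $(\tilde A,\tilde B)$ be another such pair, where $A$ and $\tilde A$ have the same covariance. Take i.i.d.\ copies, independent of $G$. Then the laws of $G+\sum_{i\le n}(A_i+B_i)$ and $G+\sum_{i\le n}(\tilde A_i+\tilde B_i)$ have variation distance at most
\[
Cn\,E\big(\|A\|_*^4+\|B\|_*^2+\|\tilde A\|_*^4+\|\tilde B\|_*^2\big).
\]
\end{lemma}

\begin{proof}
(a) Extend $y$ to a $C^2$ function of comparable norm with support in $[-1,2]$. Fourier inversion gives
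\[
y(t)=\int_0^\infty\langle e^{-iut}-1,v(u)\rangle\,du,\qquad|v(u)|\le C\|y\|_{C^2}/(1+u^2).
\]
The part $u<b$ of the integral vanishes at $t=0$ and has $C^2$ norm at most $Cb\|y\|_{C^2}$. Fix $b$ so that this is at most $\|y\|_{C^2}/2$, and apply the same step to that part repeatedly. We obtain a representation of $y$ with $v=0$ on $(0,b)$ and with the bound on $v$ doubled. Then $\|y\|_*^2\le c_H^{-1}\int|v|^2u^{1+2H}du\le C\|y\|_{C^2}^2$, since $H<1$.

(b) For a Borel set $F$ let $\Psi(y)=P(G+y\in F)$. By the Cameron Martin formula, the $k$-th derivative of $\Psi$ is bounded in $\|\cdot\|_*$ by a constant depending only on $k$. Expand $\Psi(y+A+B)$ to first order in $B$, and then expand in $A$. The terms which are odd in $A$ have mean zero, and so has $\Psi'(y)[B]$. Therefore
\[
E\Psi(y+A+B)=\Psi(y)+\tfrac12E\Psi''(y)[A,A]+O\big(E\|A\|_*^4+E\|B\|_*^2\big),
\]
uniformly in $y$. The first two terms are the same for $(\tilde A,\tilde B)$. Replace the $n$ summands one at a time.
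\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}:}
By Lemma \ref{couple} and Theorem \ref{lower} it suffices to show that $d(\log X_n,\log X)\le n^{-H+o(1)}$. We call a quantity negligible if it is $O(n^{-r})$ for every $r$. Put
\[
\delta=n^{-1/(2H)}\le n^{-1/2},\qquad M=2^{\lceil(\log n)^{2/3}\rceil}=n^{o(1)},\qquad e_\xi(t)=e^{-i\xi\delta t}-1 .
\]
Then $\sup_{\xi\ge M}h(\xi)\xi^2$ is negligible.

The frequencies of all $n$ observations form a Poisson process with intensity $n\nu$. Let $\Pi$ be the $\mathbb C$-valued measure with mass $a(\xi)\zeta+a(\xi)^2$ at each of them. Its Gaussian counterpart is $\Gamma=\sqrt n\,W+n\mu$. For an interval $I$ write
\[
\Pi_I(t)=\int_I\langle e_\xi(t),\Pi(d\xi)\rangle,\qquad\Gamma_I(t)=\int_I\langle e_\xi(t),\Gamma(d\xi)\rangle .
\]
The process $\Gamma_{(0,\infty)}$ has the law of $\log X$. Up to its mean, $\Gamma_{[b/\delta,\infty)}$ has the law of $G$. For $I\subset[1,\infty)$ and bounded $g$ we have
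\begin{equation}\label{crude}
E\Big|\int_I\langle g,d\Pi\rangle\Big|\le\sup_I|g|\,\big(\sqrt{n\mu(I)}+n\mu(I)\big),
\end{equation}
and the same holds for $\Gamma$.

\medskip
\emph{Step 1: rounding and the regular part.} Let $\ell(s)$ be the part of \eqref{loglik} which comes from $f_0$ and the frequencies $\xi<M$. By \eqref{round}, the remaining terms of all $n$ observations add up to $\Pi_{[M,\infty)}(t)$ at $s=\delta t$, with a negligible error in mean. The process $\Pi_{[M,\infty)}$ is independent of the $n$ copies of $\ell$.

Put $s_j=\ell^{(j)}(0)$ for $j=1,2,3$. Each fixed moment of $s_j$ is at most $n^{o(1)}$. The reflection $(x,\zeta)\mapsto(-x,\bar\zeta)$ preserves the law of the construction and turns $\ell(s)$ into $\ell(-s)$. So $(s_1,s_2,s_3)$ and $(-s_1,s_2,-s_3)$ have the same law. The scores $\lambda_\xi'(0)$ are independent and centered given $x$ and the frequencies. The usual information identity and \eqref{calib} give
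\[
J:=Es_1^2=-Es_2=J(f_0)+\int_1^M(a^2\xi^2-\epsilon_w)\,d\nu=\int_0^M\xi^2d\mu+\int_M^\infty\epsilon_w\,d\nu .
\]
The last integral is negligible.

Outside an event of negligible probability, none of the $n$ variables $x$ is within $(\log n)^{-2}$ of $\pm w$. There the fourth order Taylor remainders of the $\ell(\delta t)$ add up to at most $n^{1+o(1)}\delta^4$ in mean. The cubic terms are centered and add up to at most $n^{1/2+o(1)}\delta^3$ in mean. Both bounds are at most $n^{-1+o(1)}$. Hence
\begin{equation}\label{step1}
d\big(\log X_n,\ R+\Pi_{[M,\infty)}\big)\le n^{-1+o(1)},\qquad
R(t)=\sum_{i=1}^n\Big(\delta t\,s_{1,i}+\frac{\delta^2t^2}2s_{2,i}\Big).
\end{equation}
The process $\Gamma_{(0,M)}$ is in law a sum of $n$ copies of $\tilde\ell(\delta t)$, where $\tilde\ell(s)=\int_0^M\langle e^{-i\xi s}-1,dW+d\mu\rangle$. The same expansion replaces it by a polynomial $\tilde R$, with the same error. Its coefficients $\tilde s_1,\tilde s_2$ have the same symmetry, and $E\tilde s_1^2=-E\tilde s_2=\int_0^M\xi^2d\mu$. After a negligible rescaling of $\tilde s_1$ and shift of $\tilde s_2$ we may assume that this number equals $J$.

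\medskip
\emph{Step 2: high frequencies.} We show that
\begin{equation}\label{step2}
d\big(\Pi_{[b/\delta,\infty)},\Gamma_{[b/\delta,\infty)}\big)\le n^{-H+o(1)} .
\end{equation}
For $j\ge1$ let $I_j=[jb/\delta,(j+1)b/\delta)$. Put $\sigma_j^2=n\mu(I_j)\asymp j^{-1-2H}$ and $N_j=n\nu(I_j)$. Let $j_0=n/(\log n)^{13}$. By \eqref{crude}, the bands $j>j_0$ together contribute at most $Cj_0^{-H}$ in mean to either process.

Fix $j\le j_0$. Then $N_j\ge cn/(j(\log n)^4)\ge c(\log n)^9$. On $I_j$ the densities of $\mu$ and $\nu$ vary by bounded factors, so $a^2\asymp\sigma_j^2/N_j$ there. Let $k=\lceil\log n\rceil$, and let $\pi_0,\dots,\pi_k$ be the real orthonormal polynomials of $L_2(I_j,n\mu)$. Comparison with the Legendre polynomials gives $\sum_l\pi_l^2\le Ck^2/\sigma_j^2$ on $I_j$.

On $I_j$ the function $\xi\mapsto e_\xi(t)$ differs from its Taylor polynomial of degree $k$ by at most $1/k!$, which is negligible. By \eqref{crude} we may replace it by that polynomial. Write the polynomial as $\sum_lc_l(t)\pi_l(\xi)$. Then $\sum_l|c_l(t)|^2\le9\sigma_j^2$, and $\Pi_{I_j}(t)-\Gamma_{I_j}(t)$ becomes
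\begin{equation}\label{band}
\sum_l\langle c_l(t),U_l-V_l\rangle,\qquad U_l=\int_{I_j}\pi_l\,d(\Pi-n\mu),\quad V_l=\int_{I_j}\pi_l\,d(\Gamma-n\mu).
\end{equation}
The vector $V$ is standard normal in $\mathbb R^{2k+2}$. Given the frequencies, $U$ has a law $N(m,I+S)$. The entries of $m$ and $S$ are zero or of the form
\[
\sum_{\xi\in I_j}g(\xi)-n\int_{I_j}g\,d\nu,\qquad g=a^2\pi_l\quad\text{or}\quad g=a^2\pi_l\pi_{l'} .
\]
They are centered, and $|g|\le Ck^2/N_j$. By Bernstein's inequality for Poisson integrals,
\[
|m|+\|S\|\le\eta_j:=C(\log n)^4N_j^{-1/2}
\]
outside an event of negligible probability. This holds uniformly in $j\le j_0$, and $\max_j\eta_j\to0$. By the Cauchy Schwarz inequality the second term in Lemma \ref{mix} is negligible. That lemma gives a coupling with $E|U-V|^2\le n^{o(1)}(j/n)^2$.

Extend it to a coupling of $\Pi_{I_j}$ and $\Gamma_{I_j}$, independently for different $j$. The errors \eqref{band} are then independent and centered. Their sum has variance at most
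\[
n^{o(1)}\sum_{j\le n}j^{-1-2H}(j/n)^2=n^{-2H+o(1)} .
\]
This proves \eqref{step2}.

\medskip
\emph{Step 3: low frequencies.} Let $I=[M,b/\delta)$. By Steps 1 and 2 it remains to compare
\[
R+\Pi_I+\Gamma_{[b/\delta,\infty)}\qquad\text{and}\qquad\tilde R+\Gamma_I+\Gamma_{[b/\delta,\infty)} ,
\]
each a sum of three independent processes. They have the same mean. After centering they are of the form in Lemma \ref{lind}(b), with
\begin{align*}
A&=\delta t\,s_1+\sum_{\xi\in I}a\langle e_\xi,\zeta\rangle,&
B&=\frac{\delta^2t^2}2(s_2+J)+\sum_{\xi\in I}a^2\operatorname{Re}e_\xi-\int_I\operatorname{Re}e_\xi\,d\mu,\\
\tilde A&=\delta t\,\tilde s_1+\int_I\langle e_\xi,dW\rangle,&
\tilde B&=\frac{\delta^2t^2}2(\tilde s_2+J).
\end{align*}
The sums run over the frequencies of one observation. The symmetry condition holds by Step 1 and the symmetry of $\zeta$ and $W$. The covariances of $A$ and $\tilde A$ agree because $a^2d\nu=d\mu$.

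For $\xi\in I$, Lemma \ref{lind}(a) gives $\|\operatorname{Im}e_\xi\|_*\le C\xi\delta$ and $\|\operatorname{Re}e_\xi\|_*\le C(\xi\delta)^2$. Moreover $\int_I(\xi\delta)^2d\mu\le C/n$ and $\sup_Ia^2(\xi\delta)^2\le n^{-1+o(1)}$. So each of the four moments in Lemma \ref{lind}(b) is at most
\[
n^{o(1)}\delta^4+C\Big(\int_Ia^2(\xi\delta)^2d\nu\Big)^2+C\int_Ia^4(\xi\delta)^4d\nu\le n^{-2+o(1)} .
\]
The two laws are therefore within $n^{-1+o(1)}$ in variation. Together with \eqref{step1} and \eqref{step2} this proves the theorem. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thmcusp}(b):}
Write $\delta=\delta_n$ and $r_n=(\delta^\kappa+n\delta^2)\log n=n^{-\gamma+o(1)}$. By part (a) and Lemma \ref{couple} it suffices to show that $d(\log X_n,\log X)\le Cr_n$.

We have $\log X_{n,t}=\sum_ig_{\delta t}(\varepsilon_i)$. The function $g_{\delta t}$ is bounded by $\delta^\kappa$ and has total variation at most $4\delta^\kappa$. Let $F$ be the distribution function of $f$ and $F_n$ the empirical one. Koml\'os, Major and Tusn\'ady (1975) provide a Brownian bridge $B_0$ with $E\sup|n(F_n-F)-\sqrt n\,B_0\circ F|\le C\log n$. Represent $B_0\circ F$ through a real standard white noise $W_0$ and integrate by parts. Up to an error $O(r_n)$ in mean, $\log X_{n,t}$ equals
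\begin{equation}\label{kmt}
\sqrt n\int g_{\delta t}\sqrt f\,dW_0-\sqrt n\,(Eg_{\delta t})\int\sqrt f\,dW_0+nEg_{\delta t}.
\end{equation}

The process $B_H(t)=\sqrt{nf(0)}\int g_{\delta t}\,dW_0$ is a standard fractional Brownian motion, as its increment variances show; see also Kordzakhia et al.\ (2017). Put
\[
q=\sqrt f-\sqrt{f(0)},\qquad v(x)=\kappa|x|^{\kappa-1}\operatorname{sgn}(x)\ind\{|x|>2\delta\},\qquad Z=\sqrt n\,\delta\int vq\,dW_0 .
\]
Then $|q|\le C\min(1,|x|^\kappa)$ and $|g_{\delta t}-\delta tv|\le C\min(\delta^\kappa,\delta^2|x|^{\kappa-2})$. Hence the first term of \eqref{kmt} equals $B_H(t)+tZ$, up to an error of variance $O(n\delta^{1+4\kappa})=O(\delta^{2\kappa})$.

Let $y(t)=\operatorname{Cov}(B_H(t),Z)$. For $|x|>2\delta$ the map $t\mapsto g_{\delta t}(x)$ has $C^2$ norm at most $C\delta|x|^{\kappa-1}$. Therefore
\[
\|y\|_{C^2}+\Var Z\le Cn\delta^2\int_{2\delta}^\infty x^{2\kappa-2}\min(1,x^\kappa)\,dx\le Cr_n .
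\]
The covariance of $B_H(t)+tZ$ differs from that of $B_H$ by $sy(t)+ty(s)+st\Var Z$. The Cameron Martin norm of $B_H$ is at most $\|\cdot\|_*$. By Lemma \ref{lind}(a), the difference is thus an operator of rank at most two and norm $O(r_n)$ on the Cameron Martin space of $B_H$. Apply \eqref{chi} with $m=0$ on its range. It shows that the two Gaussian laws are within $Cr_n$ in variation.

These bounds also give $nEg_{\delta t}^2=t^{2H}+O(r_n)$. From $E\exp(g_{\delta t})=1$ and $|g_{\delta t}|\le\delta^\kappa$ we get $nEg_{\delta t}=-t^{2H}/2+O(r_n)$. In particular, the middle term of \eqref{kmt} is $O(n^{-1/2})=O(r_n)$ in mean. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{} Dachian, S., Kordzakhia, N., Kutoyants, Yu.\,A. and Novikov, A. (2018). Estimation of cusp location of stochastic processes: a survey. \emph{Stat. Inference Stoch. Process.} 21. arXiv:1711.03740.
\bibitem{} Dereich, S. and Scheutzow, M. (2006). High resolution quantization and entropy coding for fractional Brownian motion. \emph{Electron. J. Probab.} 11.
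\bibitem{} Ibragimov, I.\,A. and Has'minskii, R.\,Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{} Janssen, A. (1986). Limits of translation invariant experiments. \emph{J. Multivariate Anal.} 20.
\bibitem{} Janssen, A. and Mason, D.\,M. (1990). \emph{Non-Standard Rank Tests}. Lecture Notes in Statistics 65. Springer.
\bibitem{} Janssen, A. and Reiss, R.-D. (1988). Comparison of location models of Weibull type samples and extreme value processes. \emph{Probab. Theory Related Fields} 78.
\bibitem{} Janssen, A. and Tietje, M. (2013). Statistical likelihood methods in finance. arXiv preprint, October 2013.
\bibitem{} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
\bibitem{} Kordzakhia, N., Kutoyants, Yu.\,A., Novikov, A. and Hin, L.-Y. (2017). On a representation of fractional Brownian motion and the limit distributions of statistics arising in cusp statistical models. arXiv:1705.01287.
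\bibitem{} Le Cam, L. and Yang, G.\,L. (2000). \emph{Asymptotics in Statistics}, 2nd ed. Springer.
\bibitem{} Luschgy, H. and Pag\`es, G. (2002). Functional quantization of Gaussian processes. \emph{J. Funct. Anal.} 196.
\bibitem{} Mandelbrot, B.\,B. and Van Ness, J.\,W. (1968). Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.} 10.
\bibitem{} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24.
\bibitem{} Pflug, G. (1982). A statistically important Gaussian process. \emph{Stochastic Process. Appl.} 13.
\bibitem{} Prakasa Rao, B.\,L.\,S. (1968). Estimation of the location of the cusp of a continuous density. \emph{Ann. Math. Statist.} 39.
\bibitem{} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{Adv. Neural Inf. Process. Syst.} 20.
\bibitem{} Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1. arXiv:1608.01824.
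\bibitem{} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\end{thebibliography}

\end{document}
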